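\documentclass{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Log-concave bumps in RKHSs \\ of translation-invariant kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove that the bump functions which the Beurling--Malliavin theorem places in a reproducing kernel Hilbert space can be chosen non-negative, and even log-concave and positive-definite.
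This holds for radial Lipschitz weights, for Cohen's smooth non-radial weights, and for sums of the two.
If the spectral density is radial and positive, every bump can be exchanged for a log-concave one at an arbitrarily small cost in radius.
Without radial symmetry the space may contain arbitrarily small bumps and yet no non-negative one.
\end{abstract}

\section{Introduction}

A bump function is usually drawn as a single smooth hill.
We turn this picture into a definition: a \emph{log-concave bump} is an even function $\psi \in C_c^\infty(\R^d)$ such that $\psi \geq 0$, $\psi(0) = 1$, and $\log \psi \colon \R^d \to [-\infty,\infty)$ is concave.
Such a function takes values in $[0,1]$, has convex superlevel sets, and does not increase along rays from the origin.

Let $\Phi \in C(\R^d) \cap L^1(\R^d)$ be real and positive-definite, and let $H(\R^d)$ be the \emph{reproducing kernel Hilbert space} (RKHS) of the kernel $\Phi(x-y)$.
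Karvonen~\cite{Karvonen} showed that arbitrarily small bumps in $H(\R^d)$, of any shape, force approximation from point values to be local.
Bumps of one sign give more, namely the usual tools for localising inequalities.
We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for closed balls.

\begin{theorem} \label{thm:unity}
Suppose that $H(\R^d)$ contains a log-concave bump supported in $B(0,\eps)$ for every $\eps > 0$.
\begin{itemize}
\item[(i)] If open sets $U_1, \ldots, U_n$ cover a compact set $A$, there are non-negative $\chi_j \in H(\R^d) \cap C_c^\infty(U_j)$ such that $\sum_j \chi_j \leq 1$, with equality on $A$.
\item[(ii)] Every closed set is the zero set of a non-negative function in $H(\R^d)$.
\end{itemize}
\end{theorem}
\begin{proof}
Given in Section~\ref{sec:proofs}.
\end{proof}

To place a bump $\psi$ in $H(\R^d)$ one bounds its Fourier transform by $Ce^{-\omega}$, where the weight $\omega$ is dictated by the kernel.
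Two classical devices produce non-negative $\psi$.
If $\omega$ is an increasing function of $|\xi|$, one convolves infinitely many uniform densities, following Ingham~\cite{Ingham}; see~\cite{Tlas} for bumps with further shape properties.
If $\omega$ is subadditive, one squares a signed bump.
The Beurling--Malliavin theorem~\cite{BM} matters because it treats oscillating weights, to which neither device applies.
It was extended to radial weights on $\R^d$ by Vasilyev~\cite{Vasilyev} and Bergman~\cite{Bergman}, and Wei~\cite{Wei} determined the Lipschitz weights that admit radial bumps.
Cohen~\cite{Cohen} proved a version for smooth non-radial weights.
None of these theorems controls the sign of $\psi$.
The main result of~\cite{Karvonen}, Theorem~2.3 there, applies the radial theorem to kernels and obtains a bump with $\psi(0) = 1$ and $\int \psi \neq 0$.

This article shows that in all these settings the bump can be taken log-concave, and that for general Lipschitz weights positivity is a real restriction.
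Both facts rest on the \emph{ridge inequality}
\begin{equation} \label{eq:ridge}
|\F\psi(\xi + \ii \eta)| \leq \F\psi(\ii \eta), \qquad \xi, \eta \in \R^d,
\end{equation}
which holds for every compactly supported $\psi \geq 0$.
The passage from a strict ridge inequality back to positivity by the saddle point method is known for power series, from work of De Angelis~\cite{DeAngelis} and of Bergweiler and Eremenko~\cite{BE}.
The related problem of making a function non-negative by convolution is studied in~\cite{DE,Ho}.
Our task is to achieve~\eqref{eq:ridge} while keeping an irregular decay and almost the same support.

\section{Results}

Let $\F f(\xi) = (2\pi)^{-d/2} \int_{\R^d} f(x) e^{-\ii x \cdot \xi} \dd x$.
The function $\F\Phi$ is the \emph{spectral density} of the kernel.
By~\cite[Theorem~10.12]{Wendland}, $H(\R^d)$ consists of the real functions $f \in C(\R^d) \cap L^2(\R^d)$ for which
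\begin{equation} \label{eq:rkhs}
\int_{\R^d} \frac{|\F f(\xi)|^2}{\F\Phi(\xi)} \dd \xi < \infty .
\end{equation}
We consider two conditions on a weight $\omega \colon \R^d \to [0,\infty)$.
The first is the hypothesis of~\cite[Theorem~2.3]{Karvonen} and the second is that of~\cite[Theorem~1.4]{Cohen}, in dyadic form.
\begin{itemize}
\item[(R)] $\omega$ is radial and Lipschitz, and $\int_{\R^d} \omega(\xi) (1 + |\xi|^2)^{-(d+1)/2} \dd \xi < \infty$.
\item[(C)] $\omega \in C^3(\R^d)$, $|\partial^\alpha \omega(\xi)| \leq C (1+|\xi|)^{1-|\alpha|}$ for $|\alpha| \leq 3$, and
\[
\sum_{k=0}^\infty \, \sup_{|\theta| = 1} \int_{2^k}^{2^{k+1}} \frac{\omega(r\theta)}{r^2} \dd r < \infty .
\]
\end{itemize}

\begin{theorem}[Log-concave Beurling--Malliavin for kernels] \label{thm:main}
Let $d \geq 1$ and $\omega = \omega_0 + \omega_1$, where $\omega_0$ satisfies \textup{(R)} and $\omega_1$ satisfies \textup{(C)}.
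For every $\eps > 0$ there are a log-concave bump $\psi$ and a constant $C$ such that
\[
\supp(\psi) \subseteq B(0,\eps) \quad \text{and} \quad 0 \leq \F\psi \leq C e^{-\omega} .
\]
If $e^{-\omega} \leq c \, \F\Phi$ for some $c > 0$, then $\psi$ and its translates belong to $H(\R^d)$.
If $\omega_1 = 0$, then $\psi$ can be taken radial.
\end{theorem}
\begin{proof}
Given in Section~\ref{sec:proofs}.
\end{proof}

The case $\omega_1 = 0$ strengthens~\cite[Theorem~2.3]{Karvonen} under the same hypothesis.
To our knowledge the existence of a non-negative bump under (R) is new even for $d = 1$.
For $\omega_0 = 0$, Cohen's theorem gives a bump of unspecified sign with $|\F\psi| \leq C e^{-c\eps\omega}$.
His constants are explicit, whereas ours are not.

For isotropic kernels no assumption on a weight is needed.

\begin{theorem}[Isotropic kernels] \label{thm:isotropic}
Let $d \geq 1$ and let $\F\Phi$ be radial and everywhere positive.
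If $H(\R^d)$ contains a non-trivial function supported in a ball of radius $a$, then for every $b > a$ it contains a radial log-concave bump supported in $B(0,b)$.
\end{theorem}
\begin{proof}
Given in Section~\ref{sec:proofs}.
\end{proof}

Thus the infimal radius is the same for log-concave bumps as for arbitrary ones.
Behind this lies a statement about entire functions.

\begin{theorem}[Log-concave minorants] \label{thm:entire}
Let $d \geq 1$ and $0 < a < b$.
Let $F \not\equiv 0$ be an even entire function on $\C$ with $|F(z)| \leq C e^{a |\im z|}$.
Then there is a radial log-concave bump $\psi$ on $\R^d$, supported in $B(0,b)$, such that $|\F\psi(\xi)| \leq |F(|\xi|)|$ for all $\xi$ outside a bounded set.
\end{theorem}
\begin{proof}
Given in Section~\ref{sec:proofs}.
\end{proof}

The exceptional set is needed because $\F\psi(\xi) > 0$ for $|\xi| < \pi/(2b)$.
The last theorem shows that isotropy in Theorem~\ref{thm:isotropic} cannot be replaced by Lipschitz regularity, even if $b$ may be arbitrarily large.

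\begin{theorem}[Bumps that must change sign] \label{thm:counter}
Let $d \geq 2$.
There is a kernel for which $\F\Phi > 0$, $\log \F\Phi$ is Lipschitz, and the following hold.
\begin{itemize}
\item[(i)] For every $\eps > 0$ there is a smooth $\psi \in H(\R^d)$ with $\supp(\psi) \subseteq B(0,\eps)$ and $\int_{\R^d} \psi = 1$.
\item[(ii)] Every non-negative compactly supported function in $H(\R^d)$ is zero.
\end{itemize}
\end{theorem}
\begin{proof}
Given in Section~\ref{sec:proofs}.
\end{proof}

\section{Examples}

Mat\'ern and Gevrey kernels have monotone spectral densities and are covered by Ingham's construction.
The kernels below are not.
We obtain a kernel from an even Lipschitz weight $\omega \geq 0$ by setting
\begin{equation} \label{eq:kernel}
\F\Phi_\omega(\xi) = (1 + |\xi|^2)^{-(d+1)/2} e^{-(\omega * \chi)(\xi)},
\end{equation}
where $\chi \in C_c^\infty(\R^d)$ is a radial probability density.
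This function and all its derivatives are integrable, so $\Phi_\omega \in C(\R^d) \cap L^1(\R^d)$.
Note that $\omega * \chi - \omega$ is bounded and that $\log(1+|\xi|^2)$ satisfies (R).

\subsection{Notched spectral densities}

The weight
\[
\omega(\xi) = \sum_{k \geq 4} \Big( \frac{2^k}{k} - \big| |\xi| - 2^k \big| \Big)_+
\]
satisfies (R) because $\sum k^{-2} < \infty$.
An increasing majorant is at least $2^k/k$ for $2^k \leq |\xi| \leq 2^{k+1}$, so it violates (R).
By Theorem~\ref{thm:main}, the RKHS of $\Phi_\omega$ nevertheless contains arbitrarily small radial log-concave bumps, and Theorem~\ref{thm:unity} applies.

\subsection{Anisotropic notches}

Let $d \geq 2$ and let $0 \leq \beta \in C_c^\infty((-1,1))$ equal one on $[-1/2,1/2]$.
The weight
\[
\omega(\xi) = \sum_{k \geq 8} \frac{2^k}{k} \, \beta\big( k^{1/3} (2^{-k}|\xi_1| - 1) \big) \, \beta( 2^{-k}|\xi| - 3 )
\]
satisfies (C), the terms of the series in (C) being $O(k^{-4/3})$.
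No radial majorant satisfies (R); compare~\cite[Section~4]{Wei}.
Theorem~\ref{thm:main} again gives arbitrarily small log-concave bumps in the RKHS of $\Phi_\omega$.

\subsection{Spectral densities with deep wells}

Let $\F\Phi(\xi) = |\xi|^{-2} \sin^2(|\xi|) (1+|\xi|^2)^{-d} + e^{-|\xi|^2}$.
This has no minorant $c e^{-\omega}$ with $\omega$ Lipschitz.
For real $\chi \in C_c^\infty(B(0,\eps))$, the function with Fourier transform $|\xi|^{-1}\sin(|\xi|) \F\chi(\xi)$ lies in $H(\R^d)$ and is supported in $B(0,1+\eps)$.
Theorem~\ref{thm:isotropic} gives a log-concave bump supported in $B(0,b)$ for every $b > 1$.

\section{Proofs} \label{sec:proofs}

In this section the spatial variable is $t$, complex frequencies are $z = x + \ii y$, and $\hat f(z) = \int f(t) e^{-\ii t \cdot z} \dd t$.
We put $\sinc z = z^{-1} \sin z$.
Positive constants $c$ and $C$ may change from line to line.
We use freely the Paley--Wiener--Schwartz theorem and Pr\'ekopa's theorem~\cite{Prekopa} that convolutions and marginals of log-concave functions are log-concave.

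\begin{proof}[Proof of Theorem~\ref{thm:unity}]
For small $\eps$ we can partition $A + B(0,\eps)$ into Borel sets $A_j$ with $\overline{A_j} + B(0,\eps) \subseteq U_j$.
Take a log-concave bump $\psi \in H(\R^d)$ supported in $B(0,\eps)$ and put $\chi_j = (1_{A_j} * \psi)/\int\psi$.
These functions satisfy~\eqref{eq:rkhs}, which proves~(i).
For~(ii), write the complement of the closed set as a countable union of sets $\{\psi_n > 0\}$, where $\psi_n \in H(\R^d)$ are translated log-concave bumps.
Then take $\sum_n 2^{-n} \psi_n / \|\psi_n\|_{H(\R^d)}$.
\end{proof}

Both of our constructions of log-concave bumps use a strict ridge inequality for the uniform density.

\begin{lemma} \label{lem:sinc}
For $x, y \in \R$,
\[
|\sinc(x + \ii y)| \leq \sinc(\ii y) \Big( 1 + \frac{x^2}{3 + y^2} \Big)^{-1/2}
\quad \text{and} \quad
\frac{\mathrm{d}^2}{\mathrm{d}y^2} \log \sinc(\ii y) \geq \frac{1}{3+y^2} .
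\]
\end{lemma}
\begin{proof}
We have $y^2/\sinh^2 y \leq 3/(3+y^2)$.
This gives the second claim, since the derivative equals $y^{-2} - \sinh^{-2} y$.
Also $\sinc^2 x \leq 3/(3+x^2)$: this is trivial for $x^2 \geq 3/2$ and follows from $\sin^{-2} x \geq x^{-2} + 1/3$ for $|x| < \pi$.
Hence
\[
\frac{|\sinc z|^2}{\sinc^2(\ii y)} = \frac{1}{|z|^2} \Big( y^2 + x^2 \sinc^2 x \, \frac{y^2}{\sinh^2 y} \Big)
\leq \frac{1}{|z|^2} \Big( y^2 + \frac{3x^2}{3+|z|^2} \Big) = \frac{3+y^2}{3+|z|^2} . \qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:entire} we move the zeros of $F$ to the real axis, which is a standard device of Beurling--Malliavin theory~\cite{Koosis}.
We then delete the first $N$ pairs of zeros and multiply by a sinc product adapted to $F$.
For large $N$ the result is the Fourier transform of a log-concave function.

\begin{proof}[Proof of Theorem~\ref{thm:entire}]
Constants in this proof do not depend on the large integer $N$.

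\emph{Step 1: real zeros.}
It suffices to obtain $|\hat\psi(\xi)| \leq C|F(|\xi|)|/|\xi|$ for large $\xi$.
We may therefore divide $F$ by a monomial, multiply it by a cosine of small type, and increase $a$ slightly.
So assume that $F(0) = 1$ and that $F$ has infinitely many real zeros.
The theorems of Hadamard and Jensen give
\begin{equation} \label{eq:jensen}
F(z) = \prod_n \Big( 1 - \frac{z^2}{\lambda_n^2} \Big), \qquad \sum_n \log^+ \frac{r}{|\lambda_n|} \leq \frac{ar}{\pi} + C .
\end{equation}
Discard the $\lambda_n$ with $\re \lambda_n^{-2} \leq 0$ and replace the others by $(\re \lambda_n^{-2})^{-1/2} \geq |\lambda_n|$.
Call the resulting numbers $\mu_1 \leq \mu_2 \leq \cdots$ and set
\[
F_N(z) = \prod_{n > N} \Big( 1 - \frac{z^2}{\mu_n^2} \Big) .
\]
Comparing factors shows that $|F_0| \leq |F|$ on $\R$.
Taking $r = e\mu_n$ in~\eqref{eq:jensen} shows that $\mu_n \geq c_0 n$ for some $c_0 \in (0,1]$.
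Integrating~\eqref{eq:jensen} against $4y^2 r (r^2+y^2)^{-2} \dd r$ gives
\[
\log F_0(\ii y) \leq \sum_n \log \Big( 1 + \frac{y^2}{|\lambda_n|^2} \Big) \leq ay + C, \qquad y > 0.
\]
As $|F_0(z)| \leq F_0(\ii|z|)$, the function $F_0$ has exponential type at most $a$.
Let $A = \sup_\R |F_0|$ and $w = \log(A/|F_0|) \geq 0$ on $\R$.
The Poisson representation for functions of exponential type~\cite[Vol.~I, Section~III.G]{Koosis} says that $\int_\R w(\tau)(1+\tau^2)^{-1} \dd\tau < \infty$ and that, for a constant $a'$,
\begin{equation} \label{eq:poisson}
\log |F_0(z)| = \log A + a'y - \frac{1}{\pi} \int_\R \frac{y \, w(\tau)}{(\tau-x)^2 + y^2} \dd\tau, \qquad y > 0 .
\end{equation}

\emph{Step 2: a strict ridge inequality.}
Let $\eps = \min\{1, (b-a)/2\}$.
Let the sequence $(T_j)$ consist of $N$ copies of $N/\eps$ and, for each $k \geq 1$, of
\[
n_k = 1 + \Big\lfloor 16 \int_{2^{k-1}N}^{2^k N} \frac{w(\tau)}{\tau} \dd\tau \Big\rfloor
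\]
copies of $2^k N$.
Then $T_j \geq N$, and $\sum_j T_j^{-1} \leq \eps + N^{-1} + 16 \int_N^\infty w(\tau)\tau^{-2} \dd\tau \leq 2\eps$ for large $N$.
Define
\[
G(z) = F_N(z) \prod_j \sinc \frac{z}{T_j}, \qquad
L(z) = \sum_j \log \Big( 1 + \frac{x^2}{3T_j^2 + y^2} \Big) \geq \sum_j \frac{x^2}{3T_j^2 + |z|^2} .
\]
For large real $x$ we have $|G(x)| \leq |F(x)|/|x|$, as required in Step~1.
We claim that, for large $N$,
\begin{equation} \label{eq:strict}
|G(z)| \leq G(\ii y) e^{-L(z)/4}, \qquad y \geq 0 .
\end{equation}
By Lemma~\ref{lem:sinc} and continuity it is enough to show that $|F_N(z)| \leq F_N(\ii y) e^{L(z)/4}$ for $y > 0$.

Since $w$ is even, we may average the kernel in~\eqref{eq:poisson} over $\pm x$.
The average is at least $y/(\tau^2 + |z|^2)$.
Therefore
\[
\log \frac{|F_0(z)|}{F_0(\ii y)}
\leq \frac{1}{\pi} \int_\R \frac{y \, w(\tau)}{\tau^2 + y^2} \, \frac{x^2}{\tau^2 + |z|^2} \dd\tau
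\leq o(N) \frac{x^2}{|z|^2} + \frac{1}{\pi} \int_N^\infty \frac{x^2}{\tau^2 + |z|^2} \, \frac{w(\tau)}{\tau} \dd\tau ,
\]
uniformly in $z$.
Here we used $y/(\tau^2+y^2) \leq 1/(2|\tau|)$, the boundedness of $w$ near $0$, and $\int_1^N w(\tau)\tau^{-1} \dd\tau = o(N)$.
As $12/(16\pi) < 1/4$, the last term is at most $\frac14 \sum_k n_k x^2/(3 \cdot 4^k N^2 + |z|^2)$.
If $|z| \geq c_0 N$, the term before it is at most $\frac14 N x^2/(3N^2\eps^{-2} + |z|^2)$.
So $|F_0(z)| \leq F_0(\ii y) e^{L(z)/4}$ for $|z| \geq c_0 N$.

To pass to $F_N$, note that
\[
|\mu^2 - z^2|^2 = (\mu^2 + y^2)^2 + x^2 (x^2 + 2y^2 - 2\mu^2) .
\]
If $\mu_{N+1}^2 \geq y^2 + x^2/2$, every factor of $|F_N(z)|/F_N(\ii y)$ is thus at most one.
Otherwise $|z| \geq c_0 N$ and each of the $N$ deleted factors is at least one, so that $|F_N(z)|/F_N(\ii y) \leq |F_0(z)|/F_0(\ii y)$.
This proves~\eqref{eq:strict}.

\emph{Step 3: derivatives.}
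For $y \geq 0$ let $v(y) = \sum_j (3T_j^2 + y^2)^{-1}$.
Then
\[
cN(N+y)^{-2} \leq v(y) \leq N^{-1} .
\]
The function $G$ has no zeros in the region $y \geq 0$, $|x| \leq c_0(N+y)/4$.
We claim that there
\begin{equation} \label{eq:derivatives}
|(\log G)^{(l)}(z)| \leq C v(y) (N+y)^{2-l}, \qquad l = 2,3 .
\end{equation}
Since $(\log\sinc)''(z) = z^{-2} - \sin^{-2} z$, the $j$th sinc factor contributes at most $C(T_j + y)^{-l}$, and these bounds have an admissible sum.
If $y \leq N$, then $|x| \leq \mu_n/2$ for $n > N$, so $F_N$ contributes at most $C \sum_{n>N} \mu_n^{-l} \leq CN^{1-l}$.
If $y \geq N$, then $|x| \leq y/2$.
Differentiating~\eqref{eq:poisson} and accounting for the deleted factors, we get
\[
|(\log F_N)^{(l)}(z)| \leq \frac{CN}{y^l} + C \int_0^\infty \frac{w(\tau) \dd\tau}{(\tau+y)^{l+1}}
\leq \frac{CN}{y^l} + C y^{2-l} \sum_k \frac{n_k}{(2^k N + y)^2},
\]
because $\int_0^N w \leq CN^2$.
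This proves~\eqref{eq:derivatives}.

Put $m(y) = \log G(\ii y)$.
Expanding~\eqref{eq:strict} to second order in $x$ gives $m'' \geq v/2$, and~\eqref{eq:derivatives} gives $m'' \leq Cv$.
Hence $\sigma = \sigma(y) = m''(y)^{1/2}$ satisfies
\begin{equation} \label{eq:sigma}
c \sqrt{N} (N+y)^{-1} \leq \sigma \leq C N^{-1/2} .
\end{equation}
The derivative $m'$ increases from $m'(0) = 0$ to a limit $b' \leq a + 2\eps \leq b$, and $|G(z)| \leq G(\ii|z|) \leq e^{b'|z|}$.
By~\eqref{eq:strict}, $G$ decays rapidly in horizontal strips.
So $G = \hat p$ for a smooth, real, even function $p$ supported in $[-b',b']$.

\emph{Step 4: the saddle point.}
Every $r \in [0,b')$ equals $m'(y)$ for one $y \geq 0$.
Fourier inversion along the line $\R + \ii y$ gives
\begin{equation} \label{eq:saddle}
p(r + \sigma s) = \frac{G(\ii y) e^{-yr}}{\sigma} \, e^{-y\sigma s} \phi(s), \qquad
\phi(s) = \frac{1}{2\pi} \int_\R \gamma(u) e^{\ii us} \dd u,
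\end{equation}
where $\gamma(u) = e^{\ii ur/\sigma} G(\ii y + u/\sigma)/G(\ii y)$.
By Taylor's formula, \eqref{eq:derivatives}, and~\eqref{eq:sigma},
\[
\gamma(u) = \exp\big( -u^2/2 + O(|u|^3 N^{-1/2}) \big), \qquad |u| \leq c\sqrt{N} .
\]
The numbers $\beta_j = \sigma^{-2}(3T_j^2+y^2)^{-1}$ satisfy $\beta_j \leq C/N$ and $\sum_j \beta_j \geq c$.
Fix $Q \geq 1$.
For $N \geq CQ$, concavity of the logarithm gives $\log(1 + \beta_j u^2) \geq Q\beta_j \log(1 + u^2/Q)$.
Thus~\eqref{eq:strict} yields $|\gamma(u)| \leq (1+u^2/Q)^{-cQ/4}$ on $\R$.
Since $Q$ is arbitrary, dominated convergence shows that $\phi$ tends to the standard Gaussian density $g$ as $N \to \infty$.
The convergence holds for every derivative, uniformly in $s \in \R$ and $y \geq 0$.

\emph{Step 5: log-concavity.}
Let first $d = 2k+1$.
By the standard formula for radial Fourier transforms in odd dimensions, $G(|\xi|)$ is the transform of the smooth function $(2\pi)^{-k} q(|t|)$, where $q = (-r^{-1}\partial_r)^k p$.
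We claim that $q > 0$ and $(\log q)'' < 0$ on $[0,b')$ for large $N$.
Suppose that this fails at points $r = r_N$ for infinitely many $N$.
After passing to a subsequence, one of two cases occurs.

If $r\sqrt{N}$ is bounded, use~\eqref{eq:saddle} with $y = 0$.
Then $\phi$ is even, and $q(\sigma(0)s)$ is a positive multiple of $(-s^{-1}\partial_s)^k \phi(s)$.
For even $f$ we have $f'(s)/s = \int_0^1 f''(\tau s) \dd\tau$, so this function tends to $(-s^{-1}\partial_s)^k g = g$ in $C^2$.
As $r/\sigma(0)$ is bounded by~\eqref{eq:sigma}, we have a contradiction.

If $r\sqrt{N} \to \infty$, use~\eqref{eq:saddle} with $m'(y) = r$.
By~\eqref{eq:sigma} we have $r \leq Cy/N$, so $y/\sqrt{N} \to \infty$.
Hence $\lambda = y\sigma \to \infty$ and $\sigma/r \to 0$, again by~\eqref{eq:sigma}.
Now $q(r+\sigma s)$ is a positive multiple of
\[
e^{-\lambda s} \Big[ \frac{1}{1 + \sigma s/r} \Big( 1 - \frac{\partial_s}{\lambda} \Big) \Big]^k \phi(s) .
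\]
The factor after $e^{-\lambda s}$ tends to $g$ in $C^2[-1,1]$.
This gives a contradiction at $s = 0$ and proves the claim.

The even function $q$ is therefore log-concave and decreases on $[0,b']$.
So $\psi(t) = q(|t|)/q(0)$ is a log-concave bump, and $\hat\psi(\xi)$ is a constant multiple of $G(|\xi|)$.
For even $d$, take a normalised marginal of the bump in dimension $d+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isotropic}]
After a translation there is $0 \neq f \in H(\R^d)$ supported in $B(0,a)$.
Write $\F\Phi(\xi) = W(|\xi|)$.
By~\eqref{eq:rkhs} and polar coordinates there is a unit vector $\theta$ such that $z \mapsto \hat f(z\theta)$ is non-trivial and
\[
\int_\R \frac{|\hat f(r\theta)|^2}{W(|r|)} |r|^{d-1} \dd r < \infty .
\]
Divide $\hat f(z\theta)$ by the power of $z$ that removes its zero at the origin, and let $F$ be the even part of the quotient.
Then $F(0) \neq 0$, $|F(z)| \leq Ce^{a|y|}$, and $\int_1^\infty |F(r)|^2 r^{d-1} W(r)^{-1} \dd r < \infty$.
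As $1/W$ is locally bounded, the bump from Theorem~\ref{thm:entire} satisfies~\eqref{eq:rkhs}.
\end{proof}

We turn to weights that satisfy (C).
In the next proof, the operator $E$ and the idea of equalising the integrals over lines through the origin are Cohen's~\cite{Cohen}.
What we add is the two-sided comparison with the transform of a log-concave function.

\begin{lemma} \label{lem:psh}
Let $\omega$ be even and satisfy \textup{(C)}, and let $0 < \eps \leq 1$.
There is a non-decreasing function $w(r) \geq \log(2+r)$ with $\int_1^\infty w(r) r^{-2} \dd r < \infty$ and the following property.
For every $R \geq 1$ there are a plurisubharmonic function $u$ on $\C^d$ and a radial log-concave function $\mu$ with $1_{B(0,2\eps)} \leq \mu \leq 1_{B(0,3\eps)}$ such that
\begin{itemize}
\item[(a)] $u(z) \leq \log\hat\mu(\ii y) + w(|z|)$ for all $z$;
\item[(b)] $u(z) \geq \log|\hat\mu(z)| - w(|z|)$ if $|x| \leq |y| + 2R$;
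\item[(c)] $u(z) + \omega(x)$ is bounded above on $\{|y| \leq 1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $y \neq 0$ let $\theta = y/|y|$ and $x^\perp = x - (x\cdot\theta)\theta$.
Let $s$ be a square root of $\sum_l z_l^2$ and put $\Lambda(z) = |y| - |\im s|$.
The function $|\im s|$ is plurisubharmonic.
From $|y|^2 - |\im s|^2 = (|z|^2 - |s|^2)/2$ and $|z|^4 - |s|^4 = 4|y|^2|x^\perp|^2$ we get
\begin{equation} \label{eq:Lambda}
\Lambda(z) \geq \frac{|y| \, |x^\perp|^2}{2|z|^2} .
\end{equation}

\emph{Step 1: dyadic pieces.}
Take a smooth radial $\beta \geq 0$ supported in $\{1/2 \leq |x| \leq 2\}$ with $\sum_{k\in\Z} \beta(2^{-k}x) = 1$ for $x \neq 0$.
Write $Jf(y) = \pi^{-1}\int_\R f(\tau y)\tau^{-2} \dd\tau$.
For $k \geq 1$ let $g_k(x) = 2^{-k}\omega(2^k x)\beta(x)$ and $\delta_k = \max_{|y|=1} Jg_k(y)$.
Then $\sum_k \delta_k < \infty$ by (C).
The functions
\[
f_k(x) = g_k(x) + \frac{\beta(x)}{J\beta(e_1)} \big( \delta_k - Jg_k(x/|x|) \big) \geq g_k(x)
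\]
are even and bounded in $C^3$, and
\begin{equation} \label{eq:equal}
Jf_k(y) = \delta_k |y| .
\end{equation}
In particular $\|f_k\|_{L^1} \to 0$, so $\eta_k = \|f_k\|_{C^2} \to 0$ by the Arzel\`a--Ascoli theorem.
We consider only $k$ so large that $\eta_k \leq 1$, and put $\kappa_k(r) = \min\{\eta_k, r, 1/r\}$.

\emph{Step 2: one scale.}
Drop the index $k$ and define
\[
Ef(z) = \frac{1}{\pi}\int_\R \frac{f(x+\tau y)}{1+\tau^2} \dd\tau
= \frac{|y|}{\pi} \int_\R \frac{f(x^\perp + \tau\theta)}{(\tau - x\cdot\theta)^2 + |y|^2} \dd\tau ,
\]
the second form being valid for $y \neq 0$.
For $v \in \C^d$ let $\Delta_v h(z)$ be the Laplacian of $\zeta \mapsto h(z+\zeta v)$ at $\zeta = 0$.
We claim that, for $y \neq 0$,
\begin{align}
|\Delta_v Ef(z)| &\leq C(\delta + \kappa(|x^\perp|)) \, \Delta_v |y| , \label{eq:E1} \\
0 \leq Ef(z) &\leq C(\delta + |x^\perp|^2 \kappa(|x^\perp|))/|y| , \label{eq:E2} \\
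|Ef(z) - f(x)| &\leq C(\delta + \kappa(|x|)) |y| , \label{eq:E3} \\
|Ef(z) - \delta|y|| &\leq C\delta|z|^2 + C\eta|z|\Lambda(z) \quad \text{if } |z| \leq 1/8 . \label{eq:E4}
\end{align}
Let $X(b) = \int_\R f(b+\tau\theta) \dd\tau$ for $b \perp \theta$.
This function is even, vanishes for $|b| \geq 2$, and satisfies $X(0) \leq 4\pi\delta$.
Differentiating~\eqref{eq:equal} twice gives $D^2X(0) = \pi\delta I$ on $\theta^\perp$.
Moreover $\|D^2X(b) - D^2X(0)\| \leq C\min\{\eta,|b|\}$.
Hence
\[
\|D^2X(b)\| \leq C(\delta + \kappa(|b|)) \quad \text{and} \quad X(b) \leq C(\delta + |b|^2\kappa(|b|)) .
\]
The second bound gives~\eqref{eq:E2}.
For $v = p + \ii q$, differentiation under the first integral for $Ef$ gives
\[
\Delta_v Ef(z) = \frac{D^2X(x^\perp)[p^\perp,p^\perp] + D^2X(x^\perp)[q^\perp,q^\perp]}{\pi|y|} .
\]
Since $\Delta_v|y| = (|p^\perp|^2 + |q^\perp|^2)/|y|$, this proves~\eqref{eq:E1}.
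Next,
\[
Ef(z) - f(x) = \frac{|y|}{2\pi} \int_\R \frac{f(x+\tau\theta) + f(x-\tau\theta) - 2f(x)}{\tau^2+|y|^2} \dd\tau .
\]
The modulus of this is always at most $C\eta|y|$.
It is at most $(\delta + C|x|)|y|$ if $|x| \leq 1/8$, and at most $C|x|^{-2}|y|$ if $|x| \geq 4$.
This proves~\eqref{eq:E3}.
Finally, $f \geq 0$ implies $|\nabla f|^2 \leq C\eta f$.
So for $|z| \leq 1/8$,
\[
|f(x^\perp + \tau\theta) - f(\tau\theta)| \leq |z| f(\tau\theta) + C\eta|x^\perp|^2/|z| .
\]
Only $1/4 \leq |\tau| \leq 2$ contributes to the second integral for $Ef$, and there the denominator is $\tau^2(1+O(|z|))$ and is bounded below.
Now~\eqref{eq:E4} follows from~\eqref{eq:equal} and~\eqref{eq:Lambda}.

\emph{Step 3: summation.}
Let $U(z) = \sum_{k \geq k_0} 2^k Ef_k(2^{-k}z)$.
The series converges locally uniformly by~\eqref{eq:E4}, and $U(x) \geq \omega(x)$ for real $x$ with $|x| \geq 2^{k_0}$.
Since $\kappa_k(r)^2 \leq \eta_k\min\{r,1/r\}$, we have, for every $r \geq 0$,
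\[
\sum_{k\geq k_0} \big( \delta_k + \kappa_k(2^{-k}r) \big) \leq C\gamma, \quad \text{where} \quad
\gamma = \sum_{k\geq k_0}\delta_k + \sup_{k\geq k_0}\sqrt{\eta_k} .
\]
Choose $k_0$ so that $2^{k_0} \geq 64R$ and $\gamma/\eps$ is less than a sufficiently small constant.
No constant $C$ in this proof depends on $R$ or $k_0$.

Let $U'$ be a partial sum of $U$.
By~\eqref{eq:E1}, $\eps|y| - U'$ is plurisubharmonic where $y \neq 0$.
By~\eqref{eq:E3}, $|U'(z) - U'(x)| \leq \eps|y|/2$.
As $U'$ is $C^2$ on $\R^d$, the mean of $\eps|y| - U'$ over a circle $\{x + \zeta v : |\zeta| = r\}$ with real centre exceeds its value at the centre by at least $cr - O(r^2)$.
So $\eps|y| - U'$ is plurisubharmonic on $\C^d$, and hence so is
\[
u = 2\eps|y| + \eps|\im s| - U = 3\eps|y| - \eps\Lambda - U .
\]
Property (c) follows from $|U(z) - U(x)| \leq \eps|y|/2$.

Put
\[
P(r) = \sum_{k\geq k_0}\delta_k\min\{r,2^k\}, \qquad w_0(r) = \sum_{k\geq1}\delta_k\min\{2^k, 2^{-k}r^2\} .
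\]
Then $\int_0^\infty w_0(r)r^{-2} \dd r = 2\sum_k\delta_k < \infty$.
We claim that
\begin{equation} \label{eq:twosided}
-Cw_0(|z|) - \eps\Lambda(z) \leq U(z) - P(|y|) \leq Cw_0(|z|) + \eps\Lambda(z),
\end{equation}
where the left inequality holds everywhere and the right one holds for $|x| \leq |y| + 2R$.
By continuity we may assume $y \neq 0$.
The terms with $2^k \geq 8|z|$ are handled by~\eqref{eq:E4}.
For the other terms $\sum\delta_k 2^k \leq 64w_0(|z|)$ and $Ef_k \geq 0$, which gives the left inequality.
Such terms exist only if $|z| > 8R$, and then $|x| \leq |y| + 2R$ implies $|z| \leq 3|y|$.
In that case~\eqref{eq:E2} and~\eqref{eq:Lambda} give
\[
2^k Ef_k(2^{-k}z) \leq C\delta_k 2^k + C\kappa_k(2^{-k}|x^\perp|)\Lambda(z),
\]
and the right inequality follows.

\emph{Step 4: the function $\mu$.}
The function $M(r) = 3\eps r - P(r)$ is convex on $[0,\infty)$, with $M(0) = 0$ and slopes in $[2\eps,3\eps]$.
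So~\eqref{eq:twosided} gives $u(z) \leq M(|y|) + Cw_0(|z|)$ everywhere, and
\[
u(z) \geq M(|y|) - 2\eps\Lambda(z) - Cw_0(|z|) \geq M(|\im s|) - Cw_0(|z|)
\]
for $|x| \leq |y| + 2R$.
Define $\mu(t) = \inf_{y \in \R^d} \exp(M(|y|) - t\cdot y)$.
This function is radial and log-concave and lies between the two indicator functions.
Moreover
\[
c(1+|y|)^{-d} e^{M(|y|)} \leq \hat\mu(\ii y) \leq Ce^{M(|y|)} .
\]
The upper bound is immediate.
For the lower bound let $t_0$ be a subgradient of $M(|\cdot|)$ at $y$, so that $\mu(t_0)e^{t_0\cdot y} = e^{M(|y|)}$, and let $\lambda = 1/(1+|y|)$.
By log-concavity, $\mu(t)e^{t\cdot y} \geq e^{M(|y|) - 5\eps}$ on $(1-\lambda)t_0 + \lambda B(0,2\eps)$.
Finally, $\mu$ is radial, so $|\hat\mu(z)| = |\hat\mu(se_1)| \leq Ce^{M(|\im s|)}$.
Thus (a) and (b) hold with $w(r) = C(w_0(r) + \log(2+r))$.
\end{proof}

We now correct a log-concave function by solving a $\bar\partial$-equation away from $\ii\R^d$.
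The use of the following theorem~\cite[Theorem~4.4.2]{Hormander} to construct Beurling--Malliavin multipliers is due to Bourgain and Cohen; see~\cite{Cohen}.

\begin{theorem}[H\"ormander] \label{thm:hormander}
Let $\varphi$ be plurisubharmonic on $\C^d$ and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-2\varphi} < \infty$.
Then $\bar\partial h = g$ has a solution with
\[
\int_{\C^d} |h|^2e^{-2\varphi}(1+|z|^2)^{-2} \leq \int_{\C^d} |g|^2e^{-2\varphi} .
\]
\end{theorem}

\begin{proposition} \label{prop:cohen}
If $\omega$ satisfies \textup{(C)} and $0 < \eps \leq 1$, there is a log-concave bump $\psi$ supported in $B(0,4\eps)$ with $|\hat\psi| \leq Ce^{-\omega}$ on $\R^d$.
\end{proposition}

\begin{proof}
Replacing $\omega$ by $\omega(x) + \omega(-x)$, we may assume that it is even.
Take $w$ from Lemma~\ref{lem:psh}.
Choose $T_j > 0$ such that $\sum_j T_j^{-1} \leq \eps/\sqrt{d}$ and
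\[
n(r) = \sum_j \frac{r^2}{3T_j^2 + r^2} \quad \text{satisfies} \quad n(r)/w(r) \to \infty .
\]
To do so, take a non-decreasing $\tilde w$ with $\tilde w/w \to \infty$ and $\int_1^\infty \tilde w(r)r^{-2} \dd r < \infty$, take a sequence in $[1,\infty)$ with counting function $\lfloor\tilde w\rfloor$, and discard finitely many terms.
The function $\rho(r) = e^{w(r) - n(r)/16}$ decays faster than every power of $r$.

Let $S(z) = \prod_{l=1}^d\prod_j\sinc(z_l/T_j)$ and $m(y) = \log S(\ii y)$.
Then $S$ is the transform of a smooth, even, log-concave density supported in $B(0,\eps)$.
Lemma~\ref{lem:sinc} gives
\begin{equation} \label{eq:S}
\log|S(z)| \leq m(y) - \frac{|x|^2}{2|z|^2} \, n(|z|)
\end{equation}
and $D^2m(y) \geq \sum_j(3T_j^2+|y|^2)^{-1}I$.
The Hessian of $n(|y|)$ is at most twice this lower bound, so $m(y) - n(|y|)/8$ is convex.

Let $R \geq 1$ and take $u$ and $\mu$ from Lemma~\ref{lem:psh}.
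Then $G_0 = \hat\mu S$ is the transform of a smooth, even, log-concave function $\psi_0$ whose support is a convex set $Q \subseteq B(0,4\eps)$.
The function
\[
\varphi(z) = u(z) + \tfrac12\log|S(z)| + \tfrac12 m(y) - \tfrac1{16}n(|y|)
\]
is plurisubharmonic.
From~\eqref{eq:S}, the inequality $n(|y|) \geq |y|^2|z|^{-2}n(|z|)$, and properties (a) and (b), we obtain
\begin{align}
e^{\varphi(z)} &\leq e^{u(z) + m(y) - n(|z|)/16} \leq G_0(\ii y)\rho(|z|) && \text{for all } z, \label{eq:phi1} \\
|G_0(z)| &\leq e^{\varphi(z)}\rho(|z|) && \text{if } |y| \leq |x| \leq |y| + 2R, \label{eq:phi2} \\
|G_0(z)| &\leq G_0(\ii y)\rho(|z|) && \text{if } |y| \leq |x| . \label{eq:phi3}
\end{align}
Below, $o(1)$ refers to $R \to \infty$ and is uniform in all other variables.
Note that $\rho$ does not depend on $R$.

Let $\chi(z) = \min\{1, (R+1-|x|+|y|)_+\}$.
By~\eqref{eq:phi2}, the form $g = \bar\partial(\chi G_0)$ satisfies $\int|g|^2e^{-2\varphi} \leq C\int_{|z|\geq R}\rho(|z|)^2 = o(1)$.
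Let $h$ be given by Theorem~\ref{thm:hormander}.
Then $G = \chi G_0 - h$ is entire.
On the unit ball about a real point $x$ with $|x| \geq R+3$ we have $G = -h$.
So the mean value inequality, \eqref{eq:phi1}, property~(c), and the Lipschitz continuity of $\omega$ show that
\begin{equation} \label{eq:decay}
e^{\omega}|G| \text{ decays faster than every power on } \R^d .
\end{equation}
On the other hand $G - G_0 = -(1-\chi)G_0 - h$.
By~\eqref{eq:phi1} and~\eqref{eq:phi3},
\[
\int_{\C^d} \frac{|G(z) - G_0(z)|^2}{G_0(\ii y)^2}(1+|z|)^{2d+6} = o(1) .
\]
As $\log G_0(\ii y)$ is $4\eps$-Lipschitz, the mean value inequality gives
\[
|G(z) - G_0(z)| \leq o(1) \, G_0(\ii y)(1+|z|)^{-d-3} .
\]
Write $G - G_0 = \hat f$.
Fourier inversion along $\R^d + \ii y$ yields, for all $t, y \in \R^d$,
\begin{equation} \label{eq:error}
|\partial^\alpha f(t)| \leq o(1) \, G_0(\ii y)e^{-t\cdot y}(1+|y|)^{|\alpha|-2}, \qquad |\alpha| \leq 2 .
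\end{equation}
Replace $f$ by the even part of its real part, and $G$ by the transform of $\psi_1 = \psi_0 + f$.
This preserves~\eqref{eq:decay} and~\eqref{eq:error}.
In particular $\psi_1$ is smooth.

If $t \notin Q$, let $y \to \infty$ in a direction separating $t$ from $Q$.
Then~\eqref{eq:error} gives $f(t) = 0$, so $\supp(\psi_1) \subseteq Q$.
If $t$ is interior to $Q$, put $V = -\log\psi_0$ and $y = \nabla V(t)$.
By convexity of $V$, the function $\psi_0(\tau)e^{\tau\cdot y}$ is maximal at $\tau = t$.
Hence $G_0(\ii y)e^{-t\cdot y} \leq C\psi_0(t)$.
By~\eqref{eq:error} and the product rule, the relative error $\delta = fe^V$ satisfies $\delta = o(1)$ and $D^2\delta = \delta D^2V + o(1)$.
So for large $R$ the function $\psi_1 = (1+\delta)\psi_0$ is positive in the interior of $Q$, and there
\[
-D^2\log\psi_1 = D^2V - \frac{D^2\delta}{1+\delta} + \frac{\nabla\delta\otimes\nabla\delta}{(1+\delta)^2}
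\geq \frac{D^2V}{1+\delta} - o(1)I \geq -I .
\]
Fix such an $R$.
Then $\psi(t) = e^{-|t|^2}\psi_1(t)/\psi_1(0)$ is a log-concave bump.
Its transform is the convolution of $G$ with a Gaussian.
This is $O(e^{-\omega})$ by~\eqref{eq:decay}, because $\omega$ is Lipschitz.
\end{proof}

The last ingredient of Theorem~\ref{thm:main} is the classical multiplier theorem~\cite{BM}.

\begin{theorem}[Beurling--Malliavin] \label{thm:BM}
Let $\omega \colon \R \to [0,\infty)$ be Lipschitz with $\int_\R\omega(x)(1+x^2)^{-1} \dd x < \infty$.
For every $a > 0$ there is a non-trivial $f \in L^2(\R)$, supported in $[-a,a]$, with $|\hat f| \leq e^{-\omega}$ on $\R$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:BM} to $x \mapsto \omega_0(xe_1)$ with $a = \eps/10$, and then Theorem~\ref{thm:entire} to $F(z) = \hat f(z)\hat f(-z)$.
We obtain a radial log-concave bump $\psi_0$ supported in $B(0,\eps/4)$ with $|\hat\psi_0| \leq Ce^{-\omega_0}$.
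Proposition~\ref{prop:cohen} gives a log-concave bump $\psi_1$ supported in $B(0,\eps/4)$ with $|\hat\psi_1| \leq Ce^{-\omega_1}$.
If $\omega_1 = 0$, take $\psi_1 = \psi_0$.
Both transforms are real, so a positive multiple $\psi$ of $\psi_0*\psi_0*\psi_1*\psi_1$ is a log-concave bump with $0 \leq \F\psi \leq Ce^{-\omega}$.
If $e^{-\omega} \leq c\,\F\Phi$, then $|\F\psi|^2/\F\Phi \leq C\F\psi$, which is integrable.
Hence $\psi$ and its translates satisfy~\eqref{eq:rkhs}.
\end{proof}

It remains to prove Theorem~\ref{thm:counter}.
The weight is a sum of planar blocks of thin radial spikes.
A block depends on integers $m \geq 2$ and $N \geq 1$ and on an angle $\rho$ such that $\pi/\rho$ is an integer and $h = m\rho^2 \leq 1/4$.
Put $R = N/h$.
For $j = 1,\ldots,m$ let $\Theta_j$ be the set of unit vectors in $\R^2$ with argument in $\rho(j/m + \Z)$, and define
\begin{gather*}
\Sigma_j = \{ r\theta : \theta\in\Theta_j, \ 4^jR \leq r \leq 2\cdot4^jR \}, \\
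\omega_{m,\rho,N}(\xi) = \max_{1\leq j\leq m}\big( 4^jN - \dist(\xi,\Sigma_j) \big)_+ .
\end{gather*}
This weight is even, $1$-Lipschitz, invariant under rotation by $\rho$, and supported in $\{R \leq |\xi| \leq 4^{m+1}R\}$.
We shall see that a block adds $O(h)$ to the squared radius of a signed bump, but at least $cmh$ to the radius of a non-negative one.

\begin{lemma} \label{lem:block}
Let $m \geq 2$ and let $\rho$ be sufficiently small in terms of $m$.
For infinitely many $N$ there is a real $\nu \in L^1(\R^2)$, supported in $\{|t_1| \leq 64h, \, |t_2| \leq 64\sqrt{h}\}$, such that $\hat\nu(0) = 1$, $|\hat\nu| \leq (m+1)\exp(-\omega_{m,\rho,N})$ on $\R^2$, and
\[
|\hat\nu(\xi) - 1| \leq (m+1)2^{-N} \quad \text{for} \quad |\xi| \leq \sqrt{h}R/4 .
\]
\end{lemma}

\begin{proof}
Let $B_n(p) = \sum_{k=n}^{2n-1}\binom{2n-1}{k}p^k(1-p)^{2n-1-k}$.
This polynomial is divisible by $p^n$, satisfies $1 - B_n(p) = B_n(1-p)$, and obeys $0 \leq B_n(p) \leq \min\{1,(4p)^n\}$ on $[0,1]$.
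For $x \in \R^2$ put
\[
G_j(x) = B_{4^jN}\big( \sinc^2(8\cdot4^{-j}|x|) \big) .
\]
Then $G_j$ is entire of exponential type at most $32N$, and $1 - G_j$ is divisible by $|x|^{2N}$.
Moreover $G_j \leq 4^{-4^jN}$ for $|x| \geq 4^j/2$, and $1 - G_j \leq 2^{-N}$ for $|x| \leq 1/4$.

Let $Z_j$ be the finite family of lines through the origin with slopes in
\[
m^{-1/2}(j/m+\Z) \cap [-4^m,4^m] .
\]
These families are disjoint.
There are functions $p_j(x) = P_j(x)/|x|^{2D}$, with $P_j$ homogeneous polynomials of a common degree $2D$, such that $0 \leq p_j \leq 1$, $p_j = 1$ on $Z_j$, and $p_j = 0$ on $Z_k$ for $k \neq j$.
Indeed, interpolate these values by a real $\pi$-periodic trigonometric polynomial in the polar angle.
Then compose with $T(u\sin(\pi/(2l)))^2$, where $T$ is the Chebyshev polynomial of a large odd degree $l$.
For $N$ divisible by $2D$ define
\[
\ell_j = B_{N/(2D)}(p_j), \qquad F = G_m\Big( 1 - \sum_{j=1}^m(1-G_j)\ell_j \Big) .
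\]
The denominator of $\ell_j$ divides $|x|^{2N}$.
So $F$ is entire, and $|F(z)|$ is at most a polynomial in $|z|$ times $e^{64N|y|}$.
On $\R^2$ it is real and even, $|F| \leq mG_m$, and $G_m$ is integrable.
Hence $F$ is the transform of a real continuous function supported in $B(0,64N)$.
Also $F(0) = 1$ and $|F - 1| \leq (m+1)2^{-N}$ for $|x| \leq 1/4$.
Define $\nu$ by
\[
\hat\nu(\xi) = F(x), \qquad x = \big( \xi_1/R, \ \xi_2/(\sqrt{h}R) \big) .
\]

It remains to show that $|F(x)| \leq (m+1)4^{-4^jN}$ whenever $\dist(\xi,\Sigma_j) \leq 4^jN$.
If $|x| \geq 4^m/2$, this follows from $|F| \leq mG_m$.
Otherwise $4^j/2 \leq |x| \leq 4^m/2$.
The point $x$ lies within $4^m\sqrt{h}$ of $r(\cos\alpha, h^{-1/2}\sin\alpha)$ for some $r \geq 4$ and $\alpha \in \rho(j/m+\Z)$.
Thus $h^{-1/2}|\sin\alpha| \leq 4^{m-1}$.
Since $\sqrt{h} = \sqrt{m}\rho$ and $\pi \in \rho\Z$, the angle between $x$ and the nearest line of $Z_j$ tends to zero with $\rho$, uniformly in $\xi$ and $N$.
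So for small $\rho$ the numbers $1 - p_j(x)$ and $p_k(x)$, $k \neq j$, are at most $4^{-1-2D4^m}$.
Then $1 - \ell_j(x)$ and $\ell_k(x)$ are at most $4^{-4^mN}$, and
\[
|F(x)| \leq G_j(x) + 1 - \ell_j(x) + \sum_{k\neq j}\ell_k(x) \leq (m+1)4^{-4^jN} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
For each $m \geq 2$ choose $\rho$ as in Lemma~\ref{lem:block} with $h \leq m^{-2}$, and repeat the pair $(m,\rho)$ exactly $\lceil 1/(m^2h) \rceil$ times.
This gives a sequence $(m_n,\rho_n)$ with
\begin{equation} \label{eq:sums}
m_n \to \infty, \qquad \sum_n h_n < \infty, \qquad \sum_n m_nh_n = \infty .
\end{equation}
We choose $N_n$ inductively, and write $R_n$, $\omega_n$, and $\nu_n$ for the corresponding objects.
Put $r_n = \sqrt{h_n}R_n/4$ and $A_n = (m_n+1)\prod_{k<n}\|\nu_k\|_{L^1}$.
As $A_n$ does not depend on $N_n$, we can take $N_n \geq n$ so large that
\begin{equation} \label{eq:choice}
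r_n \geq A_n, \qquad r_n > 4^{m_{n-1}+1}R_{n-1}, \qquad A_n2^{-N_n} \leq 2^{-n}\exp\Big( -\sum_{k<n}\sup\omega_k \Big),
\end{equation}
the middle condition being omitted for $n = 1$.
The $\omega_n$ have disjoint supports, so $\omega(\xi) = \sum_n\omega_n(\xi_1,\xi_2)$ is $1$-Lipschitz on $\R^d$.
Let $\Phi = \Phi_\omega$ be as in~\eqref{eq:kernel}.

To prove~(i), we construct signed measures on $\R^2$.
For $t \in \R^2$ let $\nu_{n,t}$ be $\nu_n$ rotated by the angle $\rho_n\lfloor(\arg t)/\rho_n\rfloor$, with $\arg 0 = 0$.
Its transform obeys the same bounds as $\hat\nu_n$.
The long side of its supporting rectangle is almost perpendicular to $t$, and $\rho_n \leq \sqrt{h_n}$.
Hence, with an absolute constant $C$,
\[
|t+\tau|^2 \leq |t|^2 + Ch_n \quad \text{if } |t| \leq 1 \text{ and } \tau \in \supp(\nu_{n,t}) .
\]
Given $\eps \in (0,1)$, choose $n_0$ with $C\sum_{n\geq n_0}h_n \leq \eps^2/4$.
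Let $\mu_{n_0}$ be the unit mass at the origin and let $\mu_{n+1} = \int\nu_{n,t}(\cdot - t) \dd\mu_n(t)$, so that
\[
\hat\mu_{n+1}(\xi) = \int e^{-\ii t\cdot\xi} \, \hat\nu_{n,t}(\xi) \dd\mu_n(t) .
\]
Every $\mu_n$ is supported in $B(0,\eps/2)$, has total mass one, and has total variation at most $A_n/(m_n+1)$.
By Lemma~\ref{lem:block},
\[
|\hat\mu_{n+1}| \leq A_ne^{-\omega_n} \ \text{ on } \R^2, \qquad |\hat\mu_{n+1} - \hat\mu_n| \leq A_n2^{-N_n} \ \text{ on } B(0,r_n) .
\]
If $n_0 \leq n < k$ and $r_n \leq |\xi| \leq r_{n+1}$, then $\omega(\xi) = \omega_n(\xi)$, and~\eqref{eq:choice} gives $|\hat\mu_k(\xi)| \leq (1+|\xi|)e^{-\omega(\xi)}$.
Also $|\hat\mu_k| \leq 2$ on $B(0,r_{n_0})$, and $|\hat\mu_k(\xi)| \leq A_k \leq |\xi|$ for $|\xi| \geq r_k$.
So $\hat\mu_k$ converges pointwise and is bounded by $2+|\xi|$.
The limit is the transform of a real distribution $\mu$ supported in $B(0,\eps/2)$, with $\hat\mu(0) = 1$ and $|\hat\mu(\xi)| \leq C(1+|\xi|)e^{-\omega(\xi)}$.
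Regard $\mu$ as a distribution on $\R^d$ carried by $\R^2\times\{0\}$, and convolve it with a smooth probability density supported in $B(0,\eps/2)$.
The result satisfies~\eqref{eq:rkhs}, which proves~(i).

To prove~(ii), suppose that $\psi \in H(\R^d)$ is non-negative, has integral one, and is supported in $B(0,b)$.
Then $|\hat\psi| \leq 1$ on $\R^d$ and $\int|\hat\psi|^2e^\omega < \infty$.
Both $\hat\psi$ and $\omega$ are Lipschitz, so integration over $B(\xi,c|\hat\psi(\xi)|)$ gives
\begin{equation} \label{eq:pointwise}
|\hat\psi(\xi)|^{d+2} \leq Ce^{-\omega(\xi)} .
\end{equation}
Restrict $\hat\psi$ to the first two variables.
The function $M(y) = \log\hat\psi(\ii y)$ is convex on $\R^2$, and $M(0) = 0$.
So $q(r) = r^{-1}\max_{|y|\leq r}M(y)$ is non-decreasing, with values in $[0,b]$.

Take the $n$th block with $n$ large.
Let $1 \leq j \leq m_n$, $\theta \in \Theta_j$, and $r = 4^jR_n$.
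The function $\zeta \mapsto \log|\hat\psi(\zeta\theta)|$ is subharmonic and bounded above in the strip $0 < \im\zeta < 2r$.
On the upper edge it is at most $M(2r\theta)$, by~\eqref{eq:ridge}.
On the lower edge it is at most $0$.
On $[r,2r]$ it is at most $-ch_nr$, by~\eqref{eq:pointwise} and because $\omega \geq 4^jN_n = h_nr$ on $\Sigma_j$.
Seen from $\ii r$, the upper edge has harmonic measure $1/2$ and the interval $[r,2r]$ has harmonic measure independent of $r$.
Hence
\[
M(r\theta) \leq \tfrac12M(2r\theta) - ch_nr \leq r\big( q(2r) - ch_n \big) .
\]
The convex hull of $r\Theta_j$ contains the disc of radius $r\cos(\rho_n/2) \geq r/2$.
By convexity of $M$ we get $\cos(\rho_n/2) \, q(r/2) \leq q(2r) - ch_n$.
As $\rho_n^2 = h_n/m_n$, it follows for large $n$ that
\[
q(2r) - q(r/2) \geq ch_n - b\rho_n^2 \geq ch_n/2 .
\]
The intervals $(r/2,2r)$ belonging to different pairs $(n,j)$ are disjoint, and $q$ is monotone and bounded.
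Therefore $\sum_n m_nh_n < \infty$, which contradicts~\eqref{eq:sums}.
\end{proof}

\end{document}
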